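# THE PRICE OF ACCURACY IN DYNAMIC LEAST-SQUARES REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $T$ data points in $\mathbb R^d$ arrive one at a time, the Kalman filter maintains their exact least-squares fit in $O(d^2)$ time per point. Row sampling maintains an $\epsilon$-approximate fit much faster, but it stops helping at $\epsilon\approx d/T$. Hardness was known only at $\epsilon=1/(d^8T^2)$. We ask what happens in between, and show that the threshold is $\epsilon=d/T^2$. Polynomially above it, truly subquadratic update time is possible, even against an adaptive adversary. At or below it, the Kalman filter is essentially optimal under the OMv conjecture. On long streams we obtain almost linear update time at accuracy $\mathrm{poly}(d)/T^2$. For labels with Gaussian noise we determine the whole trade-off near the threshold: the update time is $\tilde O(d+d^3/(\epsilon T^2))$, and the second term is conditionally optimal. Behind these results is a tight, unconditional bound on how often a linear model must be retrained.

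## 1 INTRODUCTION

Least-squares regression (LSR) asks for a minimizer of $\|Ax-b\|_2$, where $A$ is a tall matrix with $d$ columns. A vector is $\epsilon$-approximate if its residual norm is within a factor $1+\epsilon$ of the minimum. For a static input, accuracy is nearly free: sketching and preconditioning give time $\tilde O(\mathrm{nnz}(A)+d^\omega)$, with logarithmic dependence on $1/\epsilon$ (Clarkson & Woodruff, 2017). Here $\omega<3$ is any exponent for which $d\times d$ matrices can be multiplied in $O(d^\omega)$ time.

**Dynamic least-squares.** Now let $T$ rows arrive online, with a solution required after each. Recursive least squares (Plackett, 1950; Kalman, 1960) is exact and costs $O(d^2)$ per row. The paper *Dynamic Least-Squares Regression* (Anonymous), which we call DLSR, achieves total time $\tilde O(\epsilon^{-2}\mathrm{nnz}(A)+\epsilon^{-6}d^3)$ by sampling rows. It also proves that $d^{2-o(1)}$ time per row is necessary at $\epsilon=1/(d^8T^2)$, assuming the Online Matrix-Vector (OMv) conjecture.

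The accuracy in this lower bound depends on $T$, and a wide gap separates it from the algorithms. A leverage score sample needs about $d/\epsilon$ rows. Once $\epsilon\le d/T$, it contains essentially the whole stream, and one is back to the Kalman filter.

The gap contains the accuracies that matter statistically. If labels follow a linear model with noise, the unknown true parameter is itself a $\Theta(d/T)$-approximate solution. So the approximation error is negligible next to the estimation error only when $\epsilon\ll d/T$. We therefore ask:

*As a function of the stream length, how accurate can a dynamic solution be before it costs as much as the Kalman filter? Is the limit set by the sampling rate $1/T$?*

We locate the limit at $d/T^2$, and give tight time bounds in a polynomial range above it.

### 1.1 OVERVIEW OF OUR RESULTS

In this overview $T=d^k$ for a constant $k>1$, and the condition number is polynomial. We begin with hardness.

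**Theorem 1.1** (Hardness, informal version of Theorem 4.2). *Assume the OMv conjecture. For $\epsilon\ll 1/d$, dynamic LSR needs total time $d^{2-o(1)}\min\{T,\sqrt{d/\epsilon}\}$, even against an oblivious adversary. For $\epsilon\ll1/T$, it needs total time $d^{2-o(1)}\min\{T,d/(\epsilon T)\}$ even when the labels follow a linear model with Gaussian noise.*

**Theorem 1.2** (Main result, informal version of Theorem 3.1 and Corollary 3.2). *Against an adaptive adversary, an $\epsilon$-approximate solution can be maintained in total time*
$$\tilde O\Big(\mathrm{nnz}(A)+d^3+\min\big\{d^2/\epsilon,\;\;Td^{\omega-1}+d^{2.5}/\sqrt\epsilon\big\}\Big).$$
*With Gaussian noise, time $\tilde O(\mathrm{nnz}(A)+d^3+d^3/(\epsilon T))$ suffices for accuracy $\epsilon$ at all steps $t\ge T/2$.*

Under OMv, then, update time $d^{2-\Omega(1)}$ is possible **if and only if** $\epsilon\ge d^{1+\Omega(1)}/T^2$. The table gives further consequences for $k>2$. In every row, the best earlier upper bound that we know is $O(d^2)$.

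| Stream | Accuracy $\epsilon$ | Amortized time | Comment |
|---|---|---|---|
| adaptive | $d/T$ | $\tilde O(d)$ | no fast matrix multiplication |
| adaptive | $d^{C}/T^2$ | $\tilde O(d^{1+\gamma})$ | any $\gamma>0$, for $k\ge C=C(\gamma)$ |
| adaptive | $d^{1+2\gamma}/T^2$ | $\tilde O(d^{2-\gamma})$ | $0\le\gamma\le3-\omega$; tight under OMv |
| Gaussian noise | $d^{1+\gamma}/T^2$ | $\tilde O(d^{2-\gamma})$ | $0\le\gamma\le1$; tight under OMv |

Sampling can be beaten because a model needs retraining far less often than a sample changes.

**Theorem 1.3** (Number of retrainings, informal version of Theorem 4.4). *On streams with squared condition number $\kappa$, the worst-case number of times that an online $\epsilon$-approximate solution must change is*
$$\Theta\left(\frac{d\log\kappa}{\log(1+\sqrt{\epsilon d})}\right).$$
*For $\epsilon\le1/d$ this is $\Theta(\sqrt{d/\epsilon}\,\log\kappa)$.*

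### 1.2 RELATED WORK

**Dynamic regression and sampling.** Besides DLSR, the closest work is Jiang, Peng & Weinstein (2023). They obtain time $\tilde O(\mathrm{nnz}(A)+\epsilon^{-4}d^5)$ under adaptive insertions, and prove hardness at constant accuracy when deletions are allowed. Our lower bound borrows their ideas of encoding an orthogonal projection in the data and of amplifying accuracy by iterative refinement. Online row sampling is due to Cohen, Musco & Pachocki (2020), and Goranci et al. (2026) proved it robust to adaptive inputs. We use the DLSR implementation of this sampler, at constant accuracy only.

**Rare switching.** Abbasi-Yadkori, Pál & Szepesvári (2011) recompute a bandit policy when a determinant doubles, and we use the same potential. Bounding the number of changes to a solution is studied for clustering (Lattanzi & Vassilvitskii, 2017) and for low-rank approximation (Woodruff & Zhou, 2026), where a factor $1/\epsilon$ is necessary. A $1/\sqrt\epsilon$ rate is known for approximate regularization paths (Mairal & Yu, 2012).

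**Variance reduction.** Mavrothalassitis et al. (2024) track the minimizers of strongly convex prefix averages to additive error $\epsilon$ with $\tilde O(T/\epsilon^{1/3}+1/\sqrt\epsilon)$ gradients. This is $\tilde O(T^{4/3})$ at $\epsilon=1/T$, and it depends polynomially on the conditioning. Our REPLAY procedure combines Hessian sketching (Pilanci & Wainwright, 2016) with reference points at many scales, as in the matrix-vector maintenance of Carmon et al. (2024).

## 2 PROBLEM FORMULATION

The input starts with an invertible matrix $M^{(0)}=[A^{(0)},b^{(0)}]\in\mathbb R^{(d+1)\times(d+1)}$. Step $t\in[T]$ appends a row $(a_t^\top,\beta_t)$, giving $M^{(t)}=[A^{(t)},b^{(t)}]$. Write
$$f_t(x)=\|A^{(t)}x-b^{(t)}\|_2^2,\qquad H_t=(A^{(t)})^\top A^{(t)},\qquad x_t^\star=\arg\min f_t,\qquad R_t=f_t(x^\star_t).$$

**Definition 2.1** (Dynamic $\epsilon$-LSR). *Let $\epsilon\in(0,1)$. After each step $t\ge t_0$, the algorithm must hold a vector $x^{(t)}$ with $f_t(x^{(t)})\le(1+\epsilon)^2R_t$. The start time $t_0$ is $0$ unless stated otherwise. An adaptive adversary may choose each row after seeing all earlier outputs.*

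With $\|v\|_H^2=v^\top Hv$, we have $f_t(x)=R_t+\|x-x_t^\star\|_{H_t}^2$. Hence $\|x-x_t^\star\|_{H_t}^2\le2\epsilon R_t$ is sufficient for $x$ to be a valid output, and $\|x-x_t^\star\|_{H_t}^2\le3\epsilon R_t$ is necessary.

**Assumption 2.2.** *We know a number $\kappa\ge3$ with $\sigma_{\max}(M^{(T)})^2\le\kappa\,\sigma_{\min}(M^{(0)})^2$.*

It follows that $H_s\preceq H_t\preceq\kappa H_s$ and $f_s\le f_t\le\kappa f_s$ for $s\le t$. Under the assumptions of DLSR, one can take $\kappa=(T+d+1)D^2/\sigma^2$.

**Definition 2.3** (Gaussian-noise model). *The matrix $A^{(T)}$ is arbitrary but fixed in advance. The labels are $b^{(T)}=A^{(T)}x^\natural+\xi$ with $\xi\sim N(0,\nu^2I)$, where $x^\natural$ and $\nu$ are unknown. Assumption 2.2 holds with probability at least $0.99$, $T$ is even, and $t_0=T/2$. Success probabilities include the noise.*

Running one copy for each horizon $2,4,8,\dots$ covers all steps, with an accuracy that improves as the stream grows.

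**Remark 2.4** (Cost model). All upper bounds and reductions count operations on real numbers: arithmetic, square roots, comparisons, and uniform or Gaussian draws. The notation $\tilde O$ hides powers of $\log(dT\kappa/\epsilon)$. We write $\mathrm{nnz}(A)$ for the number of nonzeros in $A^{(T)}$, counting at least one per row.

## 3 HIGH-ACCURACY DYNAMIC LSR DATA STRUCTURE

**Notations.** For a time interval $(s,t]$, put
$$v_{s,t}=x^\star_t-x^\star_s,\qquad \lambda_{s,t}=\|H_s^{-1/2}(H_t-H_s)H_s^{-1/2}\|.$$
The *variation* of the stream is
$$V=\max_{\mathcal I}\sum_{(s,t]\in\mathcal I}\frac{\|v_{s,t}\|_{H_s}^2}{R_t},$$
where $\mathcal I$ ranges over families of disjoint intervals in $(t_0,T]$. Let $\mathrm{MM}(B)$ be the time to multiply a $d\times B$ matrix by a $B\times d$ matrix.

**Theorem 3.1** (Data structure). *With probability at least $0.99$, Algorithms 1–4 solve dynamic $\epsilon$-LSR against an adaptive adversary. The total time is*

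- *$\tilde O\big(\mathrm{nnz}(A)+\frac TB\mathrm{MM}(B)+Bd\,(d+\sqrt{d/\epsilon})\big)$ in the BATCH version, for any integer $B\ge d$;*
- *$\tilde O\big(\mathrm{nnz}(A)+d^3+d^2V/\epsilon\big)$ in the REPLAY version, which does not need to know $V$.*

**Corollary 3.2.** *Each of the following holds with success probability at least $0.9$.*

1. *Total time $\tilde O(Td^{\omega-1}+d^3+d^{2.5}/\sqrt\epsilon)$ suffices.*
2. *For every $\gamma>0$ there is a $C$ such that amortized time $\tilde O(d^{1+\gamma})$ suffices whenever $T\ge d^C$ and $\epsilon\ge d^C/T^2$.*
3. *Total time $\tilde O(\mathrm{nnz}(A)+d^3+d^2/\epsilon)$ suffices.*
4. *In the Gaussian-noise model, total time $\tilde O(\mathrm{nnz}(A)+d^3+d^3/(\epsilon T))$ suffices.*

*Parts 3 and 4 use no fast matrix multiplication.*

### 3.1 TECHNIQUE OVERVIEW

We leave the output unchanged until a sketch of the gradient shows that it is stale, and then *refresh* it. To move the optimum, the new rows must increase both the covariance and the optimal loss. The squared movement is at most the product of the two increases (Lemma 3.6). Each increase has a logarithmic budget, so there are only $\tilde O(d+\sqrt{d/\epsilon})$ refreshes.

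A refresh solves a linear system, with a constant-accuracy row sample as preconditioner. What remains is to multiply by $H_t$ cheaply. BATCH accumulates $H_t$ exactly, $B$ rows at a time. REPLAY starts from an earlier output, treats the rows since then exactly, and replaces all older rows by a fresh sample. The sampling error is then proportional to the distance that the solution has moved, so short moves need small samples. We arrange the starting points in a binary tree, so that errors accumulate over only $O(\log T)$ refreshes.

**Implementation.** Set $\delta=10^{-3}/(T+1)$ and $h=\lceil\log_2(T+1)\rceil+1$. Let $\rho$ be a sufficiently large multiple of $\log(dT/\delta)$. A *JL matrix* is the random matrix of Fact A.1, which has $O(\log(T/\delta))$ rows.

The sampler represents a matrix $P_t\approx H_t$ by a square factor $S_t$ with $S_t^\top S_t=P_t^{-1}$. It also stores $JS_t$ for a JL matrix $J$. Initially $P_0=H_0$, and each initial row has score $1$. Let $\Sigma_t$ be the sum of all scores up to time $t$.

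A second copy of the sampler runs on the rows of $M^{(t)}$, with factor $\bar S_t$. It provides the loss estimate $\hat R_t=\frac23\|\bar S_te_{d+1}\|_2^{-2}$. Preprocessing computes $S_0$, $\bar S_0$ and $x_0^\star$. Refresh number $0$ takes place at time $t_0$, and refresh number $j$ at a time denoted $t_j$.

**Algorithm 1** UPDATE$(a_t,\beta_t)$

1. Run SAMPLE in both copies.
2. If $t=t_0$, call REFRESH.
3. If $t>t_0$, set $y\leftarrow y+(\langle a_t,x\rangle-\beta_t)\,Ga_t$. If now $\|y\|_2^2>\epsilon\hat R/3$, call REFRESH.

**Algorithm 2** SAMPLE$(a_t)$

1. Set the score $\tilde\tau_t=\min\{1,4\|JS_{t-1}a_t\|_2^2\}$ and $p_t=\min\{1,\rho\tilde\tau_t\}$.
2. With probability $p_t$, *keep* the row: add $a_ta_t^\top/p_t$ to $P$, update $S$, and redraw $J$.

**Algorithm 3** REFRESH (number $j$, at time $t$)

1. Set $\hat R\leftarrow\hat R_t$ and $\theta\leftarrow\sqrt{\epsilon\hat R}/(36h)$.
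2. If $j=0$ or the version is BATCH, set $x\leftarrow\mathrm{SOLVE}(H_t,(A^{(t)})^\top b^{(t)},x_0^\star)$. Otherwise set $x\leftarrow\mathrm{REPLAY}(j)$.
3. Set $y\leftarrow0$ and $G\leftarrow J'S_t$ for a fresh JL matrix $J'$. Redraw $J$ in both samplers.

**Algorithm 4** REPLAY$(j)$

1. Let $j'$ be $j$ with its lowest nonzero bit cleared. Put $s=t_{j'}$ and $x'=x^{(s)}$.
2. For $\eta=\frac12,\frac14,\frac18,\dots$:
   - Draw $m=\lceil3\eta^{-2}\Sigma_s\ln(2d/(\eta\delta))\rceil$ rows of $A^{(s)}$ independently, with probabilities proportional to their scores. Let $\tilde H$ be the average of $\Sigma_sa_ia_i^\top/\tilde\tau_i$ over the draws.
   - Set $x\leftarrow\mathrm{SOLVE}\big(\tilde H+\sum_{i=s+1}^ta_ia_i^\top,\;\tilde Hx'+\sum_{i=s+1}^t\beta_ia_i,\;x'\big)$.
   - If $\eta\|x-x'\|_{\tilde H}\le\theta$, return $x$.

The routine $\mathrm{SOLVE}(Q,u,x)$ repeats $x\leftarrow x-\frac13S_t^\top S_t(Qx-u)$ until $\|S_t(Qx-u)\|_2\le\theta$.

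Both versions keep $(A^{(t)})^\top b^{(t)}$ up to date. REPLAY stores all rows and never forms $Q$; it applies $Q$ row by row. BATCH stores $H_{B\lfloor t/B\rfloor}$ together with the fewer than $B$ later rows.

### 3.2 CORRECTNESS

Suppose that the last refresh before step $t$ was at time $s$ and returned $x$. The vector $y$ tested at step $t$ equals $Gg_t$, where
$$g_t=\sum_{i=s+1}^t(\langle a_i,x\rangle-\beta_i)a_i=H_t(x-x_t^\star)-H_s(x-x_s^\star).\tag{1}$$

All randomness is handled by the next lemma, proved in Appendix B.

**Lemma 3.3** (Good event). *With probability at least $0.99$, the following hold throughout.*

1. *$\frac12H_t\preceq P_t\preceq\frac32H_t$ and $R_t/3\le\hat R_t\le R_t$.*
2. *$\Sigma_T=O(d\log\kappa)$, and each sampler keeps $\tilde O(d)$ rows.*
3. *$\frac13\|g_t\|^2_{H_s^{-1}}\le\|y\|_2^2\le4\|g_t\|^2_{H_s^{-1}}$ at every test.*
4. *Every sample drawn by REPLAY satisfies $(1-\eta)H_s\preceq\tilde H\preceq(1+\eta)H_s$.*

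For the rest of this section we work on this event. Every call to SOLVE then has $\frac12H_t\preceq Q\preceq\frac32H_t$, so the eigenvalues of $S_tQS_t^\top$ lie in $[\frac13,3]$. One iteration multiplies $S_t(Qx-u)$ by $I-\frac13S_tQS_t^\top$, which has norm at most $8/9$. On exit,
$$\|Qx-u\|_{H_t^{-1}}\le\sqrt{3/2}\,\theta.\tag{2}$$

**Lemma 3.4** (Accuracy of a refresh). *A refresh at time $t$ returns $x$ with $\|x-x_t^\star\|_{H_t}\le\frac1{12}\sqrt{\epsilon R_t}$.*

*Proof.* When $Q=H_t$, the left side of (2) is $\|x-x_t^\star\|_{H_t}$, so the error is at most $3\theta$.

In a trial of REPLAY, $Qx-u=\tilde H(x-x')+\sum_{i=s+1}^t(\langle a_i,x\rangle-\beta_i)a_i$. The second equality in (1) holds for every $x$ and every $s\le t$. It gives
$$H_t(x-x_t^\star)=H_s(x'-x_s^\star)+(H_s-\tilde H)(x-x')+(Qx-u).$$
Take $H_t^{-1}$-norms and use $H_t^{-1}\preceq H_s^{-1}$:
$$\|x-x_t^\star\|_{H_t}\le\|x'-x_s^\star\|_{H_s}+\eta\|x-x'\|_{H_s}+\sqrt{3/2}\,\theta.\tag{3}$$
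In the accepted trial, $\eta\|x-x'\|_{H_s}\le\sqrt2\,\theta$. So refresh $j$ adds at most $3\theta$ to the error of refresh $j'$.

The chain $j,j',\dots,0$ has at most $h$ members. Since $R$ is nondecreasing, each member has $3\theta\le\sqrt{\epsilon R_t}/(12h)$. Summing proves the claim. ∎

**Lemma 3.5** (Correctness). *Every output is $\epsilon$-approximate.*

*Proof.* Lemma 3.4 covers the refresh steps. At any other step the test did not fire, so $\|g_t\|_{H_s^{-1}}^2\le3\|y\|_2^2\le\epsilon R_s$. By (1),
$$\|x-x_t^\star\|_{H_t}\le\|x-x_s^\star\|_{H_s}+\|g_t\|_{H_s^{-1}}\le\tfrac{13}{12}\sqrt{\epsilon R_s}\le\sqrt{2\epsilon R_t}.\qquad∎$$

### 3.3 TIME ANALYSIS

Note that $1+\lambda_{s,t}\le\det H_t/\det H_s$. Hence any family of disjoint intervals obeys two budgets:
$$\sum\ln(1+\lambda_{s,t})\le d\ln\kappa,\qquad\sum\ln(R_t/R_s)\le\ln\kappa.\tag{4}$$
The key fact is that moving the optimum draws on both.

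**Lemma 3.6** (Movement of the optimum). *For $s\le t$,*
$$\|v_{s,t}\|_{H_s}^2\le R_t-R_s\qquad\text{and}\qquad\|v_{s,t}\|_{H_t}^2\le\lambda_{s,t}\,(R_t-R_s).$$

*Proof.* Drop the subscripts on $v$ and $\lambda$. Let $E$ have rows $a_{s+1}^\top,\dots,a_t^\top$, and let $r$ have entries $\beta_i-\langle a_i,x_t^\star\rangle$ for these rows. Splitting $f_t(x_t^\star)$ into old and new rows gives
$$R_t-R_s=\|v\|_{H_s}^2+\|r\|_2^2,$$
which proves the first claim. The normal equations at time $t$ say that $H_sv=E^\top r$. Therefore $\|v\|_{H_s}^2=r^\top EH_s^{-1}E^\top r\le\lambda\|r\|_2^2$, and
$$\|v\|_{H_t}^2\le\|v\|_{H_s}^2+\lambda\|v\|_{H_s}^2\le\lambda\big(\|r\|_2^2+\|v\|_{H_s}^2\big)=\lambda(R_t-R_s).\qquad∎$$

**Lemma 3.7** (Few large moves). *A family of disjoint intervals, each with $\|v_{s,t}\|_{H_t}^2\ge\epsilon R_t$, has size at most*
$$\frac{2d\ln\kappa}{\ln(1+\sqrt{\epsilon d})}\le2\big(d+\sqrt{d/\epsilon}\big)\ln\kappa.$$

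*Proof.* By Lemma 3.6, each interval has $\epsilon\le\lambda_{s,t}(1-R_s/R_t)\le\lambda_{s,t}\ln(R_t/R_s)$. So one of $\lambda_{s,t}$ and $d\ln(R_t/R_s)$ is at least $\sqrt{\epsilon d}$. In either case
$$\ln(1+\lambda_{s,t})+d\ln(R_t/R_s)\ge\ln(1+\sqrt{\epsilon d}).$$
Sum this over the family and apply (4). The second bound uses $1/\ln(1+z)\le1+1/z$. ∎

**Lemma 3.8** (Number of refreshes). *The number of refreshes is $K=\tilde O\big(d+\min\{\sqrt{d/\epsilon},V/\epsilon\}\big)$.*

*Proof.* Let $s<t$ be consecutive refresh times, and let $x=x^{(s)}$. By (4), only $O(d\log\kappa)$ such pairs have $\lambda_{s,t}>1$ or $R_t>2R_s$. Consider any other pair.

The test fired at time $t$, so $\|g_t\|^2_{H_s^{-1}}\ge\|y\|_2^2/4>\epsilon R_s/36$. By (1), $g_t=(H_t-H_s)(x-x_s^\star)-H_tv_{s,t}$. With $\lambda_{s,t}\le1$ and Lemma 3.4, this gives
$$\tfrac16\sqrt{\epsilon R_s}<\|g_t\|_{H_s^{-1}}\le\tfrac1{12}\sqrt{\epsilon R_s}+2\|v_{s,t}\|_{H_s}.$$
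Hence $\|v_{s,t}\|_{H_t}^2\ge\|v_{s,t}\|_{H_s}^2\ge\epsilon R_t/1152$. By the definition of $V$, there are at most $1152V/\epsilon$ such pairs. Lemma 3.7, applied with $\epsilon/1152$, gives the other bound. ∎

**Lemma 3.9** (Variation). *Every stream has $V\le\ln\kappa$. In the Gaussian-noise model, $V=\tilde O(d/T)$ with probability at least $0.99$.*

The first claim follows from Lemma 3.6, the inequality $1-R_s/R_t\le\ln(R_t/R_s)$, and (4). The second is proved in Appendix B.

*Proof of Theorem 3.1.* Correctness is Lemma 3.5. Preprocessing costs $\tilde O(d^3)$. Each row costs $\tilde O(1+\mathrm{nnz}(a_t))$. Each kept row and each redraw of a JL matrix costs $\tilde O(d^2)$ (see Appendix B). So the work outside line 2 of REFRESH is $\tilde O(\mathrm{nnz}(A)+d^3+Kd^2)$.

*Calls with $Q=H_t$.* The initial squared error is $\|x_0^\star-x_t^\star\|_{H_t}^2\le f_t(x_0^\star)\le\kappa R_t$, so SOLVE takes $\tilde O(1)$ iterations. In BATCH, an iteration costs $O(Bd)$, and adding the completed blocks to the Gram matrix costs $O(\frac TB\mathrm{MM}(B))$ in total. Lemma 3.8 now gives the first bound. In REPLAY there is only one such call, and it costs $\tilde O(\mathrm{nnz}(A)+d^2)$.

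*One call to REPLAY.* Each trial starts with $\|Qx'-u\|_{H_t^{-1}}^2\le f_t(x')\le\kappa f_s(x')\le2\kappa R_t$. So it takes $\tilde O(1)$ iterations, each of cost $O(d^2+md+\mathrm{nnz}_{s,t})$. Here $\mathrm{nnz}_{s,t}$ counts the nonzeros in rows $s+1,\dots,t$, and $m=\tilde O(d/\eta^2)$.

To bound $\eta$, start from the triangle inequality
$$\|x-x'\|_{H_s}\le\|x-x_t^\star\|_{H_t}+\|v_{s,t}\|_{H_s}+\|x'-x_s^\star\|_{H_s}.$$
Substitute (3), and use $\eta\le\frac12$ and Lemma 3.4 for $x'$. Every trial then satisfies
$$\|x-x'\|_{H_s}\le2\|v_{s,t}\|_{H_s}+\sqrt{\epsilon R_t}.$$
So a trial is accepted by the time $\eta^{-2}=O\big(h^2(1+\|v_{s,t}\|_{H_s}^2/(\epsilon R_t))\big)$. Since $\|v_{s,t}\|_{H_s}^2\le R_t$, there are $\tilde O(1)$ trials. The call costs
$$\tilde O\Big(d^2+\mathrm{nnz}_{s,t}+\frac{d^2}{\epsilon}\cdot\frac{\|v_{s,t}\|^2_{H_s}}{R_t}\Big).$$

*All calls to REPLAY.* Group the indices $j$ by their lowest nonzero bit. There are at most $h$ groups, and within a group the intervals $(t_{j'},t_j]$ are disjoint. The total cost is therefore $\tilde O(Kd^2+\mathrm{nnz}(A)+d^2V/\epsilon)$. Lemma 3.8 gives the second bound. ∎

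*Proof of Corollary 3.2.* For part 1, take $B=d$. For part 2, take $B=d^i$ with $i$ from Fact A.4, and $C=2i+1$. Then $\frac TB\mathrm{MM}(B)=O(Td^{1+\gamma})$ and $Bd(d+\sqrt{d/\epsilon})\le2Td$. Parts 3 and 4 follow from the REPLAY bound and Lemma 3.9. ∎

## 4 HARDNESS RESULTS

We use the OMv conjecture in the form used by DLSR, read in the cost model of Remark 2.4.

**Conjecture 4.1** (OMv; Henzinger et al., 2015). *Let $q=\mathrm{poly}(n)$ and let $\zeta>0$ be a constant. No algorithm can preprocess a Boolean $n\times n$ matrix $X$ in polynomial time and then return its Boolean products with $q$ online vectors in total time $O(qn^{2-\zeta})$, with error probability at most $1/3$.*

**Theorem 4.2** (Time lower bounds). *Fix constants $k,c>1$ and $\zeta>0$. Let $T=\Theta(d^k)$ be even, let $\epsilon=d^{-c}$, and let $\kappa$ be a sufficiently large polynomial in $d$. Assume Conjecture 4.1. No algorithm with polynomial preprocessing time and success probability $0.9$ solves dynamic $\epsilon$-LSR*

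1. *against an oblivious adversary, in total time $O\big(d^{2-\zeta}\min\{T,\sqrt{d/\epsilon}\}\big)$; or*
2. *when $c>k$, in the Gaussian-noise model, in total time $O\big(d^{2-\zeta}\min\{T,d/(\epsilon T)\}\big)$.*

Both parts follow from one unconditional reduction.

**Lemma 4.3** (Reduction). *Fix $\gamma\in(0,1)$. Let $T=\mathrm{poly}(d)$ be even, $d\le N\le T/2$, and $\epsilon NT\le d^{1-\gamma}$. Suppose that an algorithm solves dynamic $\epsilon$-LSR in the Gaussian-noise model, for a sufficiently large $\kappa=\mathrm{poly}(d)$, with probability $0.8$, polynomial preprocessing time and total update time $\mathcal T$. Then $\Theta(N/\log d)$ OMv queries of dimension $\lfloor d/3\rfloor$ can be answered in time $O(\mathcal T)+\tilde O(Nd^{2-\gamma/6})$ after polynomial preprocessing.*

The proof is in Appendix C. As in DLSR, each query becomes a small row, and its answer is read from the change in the solution. Iterative refinement means that a rough answer is enough.

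The obstacle is that inserted rows stay in the data. If all $N$ queries point in the same direction, their leverage must be below $1/N$ to leave the covariance intact, which loses a factor $d$. We avoid this by answering a few random queries by brute force and removing their span from all later queries. What remains is spread over many directions, so leverage close to $d/N$ is safe.

*Proof of Theorem 4.2.* Let $\gamma<\zeta$ be a sufficiently small constant. For part 2, take $N=\lfloor\min\{T/2,\,d^{1-\gamma}/(\epsilon T)\}\rfloor$. For part 1, take $N=\lfloor\frac12\min\{T,\sqrt{d^{1-\gamma}/\epsilon}\}\rfloor$ and apply the lemma with horizon $2N$. This is allowed because a worst-case algorithm for horizon $T$ also solves the Gaussian-noise model at any shorter horizon, with probability at least $0.89$.

In both cases $N\ge d$ for large $d$, and $\mathcal T=O(Nd^{2-\zeta+\gamma})$. Lemma 4.3 then contradicts Conjecture 4.1. ∎

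Our last result needs no conjecture. It is also proved in Appendix C.

**Theorem 4.4** (Number of retrainings). *Let $K^\star=d\ln\kappa/\ln(1+\sqrt{\epsilon d})$. A deterministic algorithm solves dynamic $\epsilon$-LSR while changing its output at most $2K^\star$ times. Conversely, let $\kappa\ge(8d)^6$ and $T\ge K^\star$. Then every algorithm with success probability $0.9$ changes its output $\Omega(K^\star)$ times in expectation on some fixed stream.*

## 5 CONCLUSION

Dynamic least squares can be solved faster than by the Kalman filter far beyond the accuracy of row sampling. Under OMv, this stops exactly at $\epsilon=d/T^2$. The results are theoretical: we ran no experiments and did not analyze rounding errors.

Two questions remain. First, our worst-case trade-off is tight only where $d^{2.5}/\sqrt\epsilon$ dominates the cost of forming the Gram matrix. Is that cost necessary for adversarial labels? Second, REPLAY stores the whole stream. Can its bounds be achieved in $\mathrm{poly}(d)$ space?

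## REFERENCES

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Anonymous. Dynamic least-squares regression. Manuscript under double-blind review.
- Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*, 2024.
- K. L. Clarkson and D. P. Woodruff. Low-rank approximation and regression in input sparsity time. *JACM*, 2017.
- M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. *Theory of Computing*, 2020.
- G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, and G. Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.
- M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC*, 2015.
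- S. Jiang, B. Peng, and O. Weinstein. The complexity of dynamic least-squares regression. *FOCS*, 2023. arXiv:2201.00228.
- W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.
- R. E. Kalman. A new approach to linear filtering and prediction problems. *Journal of Basic Engineering*, 1960.
- S. Lattanzi and S. Vassilvitskii. Consistent $k$-clustering. *ICML*, 2017.
- G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 1983.
- J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.
- I. Mavrothalassitis, S. Skoulakis, L. T. Dadi, and V. Cevher. Efficient continual finite-sum minimization. *ICLR*, 2024.
- M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *JMLR*, 2016.
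- R. L. Plackett. Some theorems in least squares. *Biometrika*, 1950.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- D. P. Woodruff and S. Zhou. Consistent low-rank approximation. arXiv:2603.02148, 2026.

## A PRELIMINARY

**Fact A.1** (Johnson & Lindenstrauss, 1984). Let $J$ be a normalized Gaussian matrix with $O(\log(T/\delta))$ rows. For any $T$ fixed vectors, with probability at least $1-\delta$, each of them satisfies $\frac12\|v\|_2^2\le\|Jv\|_2^2\le2\|v\|_2^2$.

**Fact A.2** (Goranci et al., 2026, Theorem 3.2, Remark 3.3 and Eq. (13)). Let vectors $a_1,\dots,a_n\in\mathbb R^d$ and probabilities $p_i$ be chosen adaptively, with $p_i\ge\min\{1,\rho\,a_i^\top(\sum_{j\le i}a_ja_j^\top)^\dagger a_i\}$. Keep $a_ia_i^\top/p_i$ with probability $p_i$. Except with probability $2d(n+1)e^{-3\rho/32}$, for every $i$ the sum of the matrices kept so far lies between $\frac12$ and $\frac32$ times $\sum_{j\le i}a_ja_j^\top$.

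**Fact A.3** (Matrix Chernoff; Tropp, 2012). Let $Y_i$ be independent $d\times d$ matrices with $0\preceq Y_i\preceq\mu I$ and $\sum\mathbb EY_i=I$. For $\eta\in(0,1)$, $\Pr[\|\sum Y_i-I\|>\eta]\le2de^{-\eta^2/(3\mu)}$.

**Fact A.4** (Lotti & Romani, 1983). For every $\gamma>0$ there is an integer $i\ge1$ with $\mathrm{MM}(d^i)=O(d^{i+1+\gamma})$.

We also use the Golden–Thompson inequality $\mathrm{tr}\,e^{Y+Z}\le\mathrm{tr}(e^Ye^Z)$ for symmetric $Y,Z$, and the recursive least-squares formulas
$$x_t^\star-x_{t-1}^\star=(\beta_t-\langle a_t,x_{t-1}^\star\rangle)H_t^{-1}a_t,\qquad R_t-R_{t-1}=\frac{(\beta_t-\langle a_t,x_{t-1}^\star\rangle)^2}{1+a_t^\top H_{t-1}^{-1}a_t}.\tag{5}$$

## B MISSING PROOFS FROM SECTION 3

**Updating the factor.** To add $ww^\top$ to $P$, put $z=Sw$ and replace $S$ by
$$(I+zz^\top)^{-1/2}S=S-\big(1-(1+\|z\|_2^2)^{-1/2}\big)\,\frac{z\,(z^\top S)}{\|z\|_2^2}.$$
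This is the classical square-root filter update, and it takes $O(d^2)$ time.

*Proof of Lemma 3.3.* Fix the adversary's coins, and stop the execution at the first failure of any event considered below.

**JL matrices.** We extend the redrawing argument of DLSR. When a JL matrix is drawn, consider the rows that the adversary would send if the output never changed again. These rows are determined before the draw. The output changes only at a refresh, and a refresh discards all JL matrices. A sampler's matrix is also discarded whenever its factor changes.

So each JL matrix is applied to a prefix of a list of at most $T$ vectors fixed before its draw. These are the vectors $Sa_t$ for a sampler, and $S_sg_t$ for the test. At most $5(T+1)$ matrices are drawn. Thus Fact A.1 holds for all of them, except with probability $5(T+1)\delta$.

**Parts 1–3.** Let $\ell_t=a_t^\top H_{t-1}^{-1}a_t$ and $\tau_t=a_t^\top H_t^{-1}a_t=\ell_t/(1+\ell_t)$. Before the first failure, $\frac43\ell_t\le4\|JS_{t-1}a_t\|_2^2\le16\ell_t$. Hence $\tau_t\le\tilde\tau_t\le32\tau_t$.

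Fact A.2 therefore gives $\frac12H_t\preceq P_t\preceq\frac32H_t$ for all $t$, except with probability $\delta$. The same holds for the second copy $\bar P_t$, relative to $(M^{(t)})^\top M^{(t)}$. Consequently
$$\|\bar S_te_{d+1}\|_2^{-2}=\min_x\|(x,-1)\|^2_{\bar P_t}\in[\tfrac12R_t,\tfrac32R_t],$$
which proves part 1. Part 3 follows from part 1 and the JL guarantee.

Next, $\tau_t\le\ln(1+\ell_t)=\ln(\det H_t/\det H_{t-1})$, so $\Sigma_T\le d+1+32d\ln\kappa$. The expected number of kept rows is thus $O(\rho d\log\kappa)$. Markov's inequality gives part 2, except with probability $10^{-3}$ for each copy.

**Part 4.** Each row of $A^{(s)}$ has score at least $a_i^\top H_s^{-1}a_i$. So Fact A.3 applies to $H_s^{-1/2}\tilde HH_s^{-1/2}$ with $\mu=\Sigma_s/m$. A trial fails with probability at most $\eta\delta$, and these probabilities sum to at most $\delta$ per refresh.

The total failure probability is at most $6(T+1)\delta+2\delta+2\cdot10^{-3}\le0.01$. ∎

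*Proof of the second claim of Lemma 3.9.* For $s\le t$, both estimators have mean $x^\natural$, and $\mathrm{Cov}(x_s^\star,x_t^\star)=\nu^2H_t^{-1}$. So $v_{s,t}$ has mean zero and covariance $\nu^2(H_s^{-1}-H_t^{-1})$. It follows that
$$\mathbb E\|v_{s,t}\|_{H_s}^2=\nu^2\,\mathrm{tr}(I-H_sH_t^{-1})\le\nu^2\ln(\det H_t/\det H_s).$$
Let $\Delta$ be the sum of $\|v_{s,t}\|_{H_s}^2$ over all dyadic intervals in $(t_0,T]$. There are at most $h$ dyadic lengths, so $\mathbb E\Delta\le\nu^2hd\ln\kappa$.

Any interval $(s,t]$ splits into at most $2h$ dyadic intervals, each starting at or after $s$. By Cauchy–Schwarz and the monotonicity of $H$, the quantity $\|v_{s,t}\|_{H_s}^2$ is at most $2h$ times the sum of their terms in $\Delta$. Disjoint intervals use different terms, so $V\le2h\Delta/R_{t_0}$.

Finally, $R_{t_0}/\nu^2$ is chi-squared with $t_0+1$ degrees of freedom, so it is $\Omega(T)$ with probability $0.995$. Markov's inequality for $\Delta$ gives $V=O(h^2d\ln\kappa/T)$ with probability $0.99$. ∎

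## C MISSING PROOFS FROM SECTION 4

### C.1 REDUCING OMV TO DYNAMIC LSR

*Proof of Lemma 4.3.* Take $d$ large. Set $n=\lfloor d/3\rfloor$ and
$$\alpha=d^{-\gamma/6},\quad p=\alpha d/N,\quad\tau=\alpha^2p,\quad\ell=\lceil\log_2(dN)\rceil,\quad q=\lfloor N/\ell\rfloor,\quad\Lambda=3d^2N.$$
Note that $p\le\alpha$ and $\tau\le\alpha^3$.

**Step 1: From products to projections.** Given the Boolean matrix $X$, let $C=X/(2n)$, and compute $F$ with $F^\top F=I-C^\top C$. The stacked matrix $U=\frac1{\sqrt2}[I;C;F]$, padded with zero rows to height $d$, has orthonormal columns. Let $\Pi=UU^\top$ and $\Pi^\perp=I-\Pi$.

For a query $v\in\{0,1\}^n$, the vector $z=(v,0)/\sqrt n\in\mathbb R^d$ has norm at most $1$. The second block of $\Pi z$ is $Xv/(4n^{3/2})$. So it suffices to find $\Pi z$ to within $2d^{-2}$. We then recover the integer vector $Xv$ by rounding, using binary search.

**Step 2: One stage.** A *stage* receives $q$ online vectors $z$, fixed independently of its own randomness, with $\|\Pi z\|_2\le1$ and $\|z\|_2\le3d^2$. We construct a stage that, with probability at least $3/4$, answers every $z$ with a vector $y$ such that
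$$\|y-\Pi z\|_{H_0}\le11\alpha,\qquad\text{where }H_0=\Pi+\Lambda^2\Pi^\perp.\tag{6}$$

The stage runs the LSR algorithm with independent $N(0,1)$ labels throughout. The matrix $A^{(0)}$ is $\Pi+\Lambda\Pi^\perp$ followed by a zero row. During preprocessing, the stage inserts $T/2$ rows with zero features. It also keeps an orthonormal basis of a subspace $W\subseteq\mathrm{Im}\,\Pi$, initially $\{0\}$, with projection $\Pi_W$. On input $z$ it does the following.

1. Compute $r=z-\Pi_Wz$, and insert the feature vector $\sqrt\tau\,r$ exactly $\ell$ times.
2. Among these insertions, choose a step $t$ with $|\beta_t|\ge\frac12$. Answer $y=\Pi_Wz+w$, where $w=(x^{(t)}-x^{(t-1)})/(\sqrt\tau\beta_t)$.
3. With probability $p$, compute $u=\Pi r$ by brute force and add it to $W$.

The inserted features depend only on the inputs and on the coins in line 3. Conditioned on those, the stream belongs to the Gaussian-noise model with $x^\natural=0$. To check Assumption 2.2, note that $M^{(0)}$ is block triangular, with diagonal blocks $H_0^{1/2}\succeq I$ and one Gaussian scalar. With probability $1-o(1)$, that scalar has magnitude at least $1/d$ and all entries of $M^{(T)}$ are polynomially bounded. So a polynomial $\kappa$ suffices.

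**Step 3: The covariance barely changes.** Let $u_i=\Pi r$ for the $i$-th input, and let $\chi_i\in\{0,1\}$ be its coin in line 3. The vector $u_i=(I-\Pi_W)\Pi z$ is determined before $\chi_i$ is drawn. It has norm at most $1$ and is orthogonal to the current $W$. Hence the vectors with $\chi_i=1$ are mutually orthogonal, and $\sum_i\chi_iu_iu_i^\top\preceq I$.

For $\sigma\in[0,1]$ we have $\mathbb Ee^{(p/2-\chi_i)\sigma}\le e^{p\sigma/2}(1-p\sigma/2)\le1$. So $\mathbb E\exp((p/2-\chi_i)u_iu_i^\top)\preceq I$ given the past. Applying Golden–Thompson repeatedly gives
$$\mathbb E\,\mathrm{tr}\exp\Big(\sum_i(p/2-\chi_i)u_iu_i^\top\Big)\le d.$$
By Markov's inequality, with probability $1-1/d$ we have $\frac p2\sum_iu_iu_i^\top\preceq(1+2\ln d)I$.

Now $H_0^{-1/2}r=\Pi r+\Pi^\perp z/\Lambda$, and the second term has norm at most $1/N$. Therefore, for every $t$,
$$\|H_0^{-1/2}(H_t-H_0)H_0^{-1/2}\|\le2\ell\tau\Big\|\sum_iu_iu_i^\top\Big\|+\frac{2\tau}N\le4\ell\alpha^2(1+2\ln d)+\frac{2\tau}N\le\alpha.\tag{7}$$
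We also have $\|r\|_{H_0^{-1}}\le2$.

**Step 4: Accuracy and cost of a stage.** The following events hold together with probability $1-o(1)$.

- Every input has a step with $|\beta_t|\ge\frac12$. Indeed, the failure probability is at most $q2^{-\ell}\le1/d$.
- At every step, $R_t\le\|b^{(t)}\|_2^2\le4T$.
- At every step, $|\langle a_t,x^\star_{t-1}\rangle|\le\alpha$. Given the features, this is a centered Gaussian of variance $a_t^\top H_{t-1}^{-1}a_t\le4\tau\le4\alpha^3$.
- At most $2\alpha d$ of the coins $\chi_i$ equal $1$.

Assume these events, (7), and the success of the LSR algorithm. Together they have probability at least $3/4$. For all $t\ge T/2$,
$$\|x^{(t)}-x_t^\star\|_{H_0}^2\le3\epsilon R_t\le12\epsilon T\le12\alpha^6d/N=12\alpha^3\tau\le\alpha^2\tau.$$
By (5), the exact counterpart of $w$ is
$$w^\star=\frac{x_t^\star-x_{t-1}^\star}{\sqrt\tau\beta_t}=\Big(1-\frac{\langle a_t,x_{t-1}^\star\rangle}{\beta_t}\Big)H_t^{-1}r.$$
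We now pass from $w$ to $\Pi r$ in four moves.

- $\|w-w^\star\|_{H_0}\le4\alpha$, by the accuracy bound and $|\beta_t|\ge\frac12$.
- $\|w^\star-H_t^{-1}r\|_{H_0}\le2\alpha\|H_t^{-1}r\|_{H_0}\le4\alpha$.
- $\|H_t^{-1}r-H_0^{-1}r\|_{H_0}\le\alpha\|r\|_{H_0^{-1}}\le2\alpha$, by (7).
- $\|H_0^{-1}r-\Pi r\|_{H_0}=\|\Pi^\perp z\|_2/\Lambda\le\alpha$.

Since $y-\Pi z=w-\Pi r$, this proves (6).

Each input costs $O(\alpha d^2+\ell d)$ outside the LSR algorithm, and the brute-force products cost $O(\alpha d^3)$ in total. As $N\ge d$, the stage runs in time $\mathcal T+O(\alpha Nd^2)$.

**Step 5: Refinement.** Put $\bar\alpha=11\alpha\le\frac12$. Let $L=O(1/\gamma)$ be the least integer with $\bar\alpha^L\le d^{-2}$. Use $L$ independent stages. For a query, let $z_1$ be the vector from Step 1. Stage $i$ receives $z_i$ and answers $y_i$, and we set $z_{i+1}=(z_i-y_i)/\bar\alpha$. Then
$$\bar\alpha^iz_{i+1}=z_1-\sum_{j\le i}\bar\alpha^{j-1}y_j.$$

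Suppose that the first $i$ stages succeed. Then (6) gives $\|\Pi z_{i+1}\|_2\le1$ and $\|\Pi^\perp y_j\|_2\le1/\Lambda$ for $j\le i$. For $i<L$, the displayed identity gives $\|\Pi^\perp z_{i+1}\|_2\le2\bar\alpha^{-i}\le2d^2$. So the inputs of stage $i+1$ are legal. They depend only on the queries and the earlier stages, so they are independent of its randomness.

Thus all stages succeed with probability at least $(3/4)^L$. In that case
$$\Big\|\Pi z_1-\sum_{j\le L}\bar\alpha^{j-1}y_j\Big\|_2\le\bar\alpha^L+2/\Lambda\le2d^{-2},$$
and every product $Xv$ is recovered.

Run a sufficiently large constant number of independent copies of this pipeline, aborting any copy that exceeds its time bound. With probability $0.9$, some copy is correct on all queries. To recognize a correct answer, use Freivalds' test: precompute $g^\top X$ for $O(\log d)$ independent uniform $g\in\{0,1\}^n$, and accept a candidate $o$ if $g^\top o=(g^\top X)v$ for all of them. This costs $\tilde O(d)$ per query. With probability $1-o(1)$, no wrong candidate is ever accepted. ∎

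### C.2 THE NUMBER OF RETRAININGS

*Proof of Theorem 4.4.* For the upper bound, output $x_s^\star$ until the first time $t$ at which it is invalid, and then switch to $x_t^\star$. At such a time $\|v_{s,t}\|_{H_t}^2>2\epsilon R_t$, so Lemma 3.7 applies.

For the lower bound, set
$$\lambda=\max\{7\epsilon d,\sqrt{7\epsilon d}\},\quad\bar\lambda=\min\{\lambda,1\},\quad\mu=\bar\lambda/d,\quad m=\Big\lfloor\frac{\ln(\kappa/3)}{5\ln(1+\lambda)}\Big\rfloor.$$
Then $\lambda\mu=7\epsilon$. Also $m\ge1$, because $1+\lambda\le8d$. Since $1+\sqrt{\epsilon d}\le1+\lambda\le(1+\sqrt{\epsilon d})^6$, we have $md=\Omega(K^\star)$ and $md\le K^\star\le T$.

**The stream.** Start from $M^{(0)}=I_{d+1}$ and cycle through the $d$ coordinates $m$ times. Let $H,x^\star,R$ be the current values when coordinate $i$ is visited. Insert
$$a=\sqrt{\lambda H_{ii}}\;e_i,\qquad\beta=\langle a,x^\star\rangle\pm\sqrt{(1+\lambda)\mu R},$$
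with a fresh uniform sign. Pad the stream with zero rows.

**Forced changes.** The matrix $H$ stays diagonal. For either sign, $H_{ii}$ is multiplied by $1+\lambda$, and by (5), $R$ is multiplied by $1+\mu\le2$. Also by (5), the optimum moves by $\pm v$, where $v$ has squared norm $\lambda\mu R=7\epsilon R$ in the new $H$-norm.

A valid output lies within squared distance $6\epsilon R$ of the new optimum. So no vector is valid for both signs. The previous output is independent of the sign, and is therefore invalid with probability at least $\frac12$. Hence the output changes with probability at least $0.4$ at each of the $md$ steps. Some fixed choice of signs forces $0.4\,md$ changes in expectation.

**Conditioning.** Let $\Gamma=(1+\lambda)^m$, so that $H_T=\Gamma I$. We have $m\bar\lambda\le2\ln\Gamma\le\Gamma$, and so $R_T\le e^{m\bar\lambda}\le\Gamma^2$. Each coordinate of the optimum moves $m$ times, each time by at most $\sqrt{\lambda\mu R_T/(1+\lambda)}\le\sqrt{\bar\lambda\mu R_T}$. Thus $\|x_T^\star\|_2^2\le(m\bar\lambda)^2R_T\le\Gamma^4$. Finally,
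$$\sigma_{\max}(M^{(T)})^2\le\|H_T\|+f_T(0)=\Gamma+R_T+\Gamma\|x_T^\star\|_2^2\le3\Gamma^5\le\kappa.$$
Since $\sigma_{\min}(M^{(0)})=1$, the stream satisfies Assumption 2.2. ∎
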